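\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\wmni}{\w_{\mathsf{MNI}}}
\newcommand{\wavg}{\w_{\mathsf{avg}}}
\newcommand{\wova}[1]{\w_{\mathsf{OvA},#1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
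\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\sumn}{\sum_{i=1}^n}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\bf\LARGE A Perceptron Proof that General Losses\\[3pt] Lead to Approximate Interpolation}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of a theorem of Lai and Muthukumar: when the Gram matrix is close to a multiple of the identity, gradient descent on a general convex classification loss approximately aligns with the minimum-norm interpolator. The original proof passes through a dual characterization of the implicit bias, an auxiliary convex program, and a sensitivity analysis of that program. Ours follows the iterates directly, as in the perceptron convergence theorem. It shows that, in the limit, they make no larger an angle with the interpolator than the average of the signed examples does. The theorem follows with constant $\sqrt{3/2}$. The angle comparison needs no tail condition on the loss, holds for every invertible Gram matrix, and extends to one-vs-all multiclass losses.
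\end{abstract}

\section{Introduction}

An overparameterized linear classifier can fit its training data in many ways, and the loss function helps decide which of them gradient descent selects. The squared loss, started from zero, selects the \emph{minimum-norm interpolator} (MNI), whose closed form has made sharp generalization analyses possible~\cite{bartlett2020,muthukumar2021}. Exponentially-tailed losses select the maximum-margin direction~\cite{soudry2018}, while heavier tails can select quite different directions~\cite{ji2020}.

In high dimensions these differences largely disappear. Lai and Muthukumar~\cite[Theorem 1]{lai2025} made this precise for a broad family of convex losses. For a data matrix $\X$ and binary labels $\y$, they showed that the limiting direction $\bar\w$ of gradient descent, called its \emph{implicit bias}, satisfies
\begin{equation}\label{eq:target}
\left\|\frac{\bar\w}{\nm{\bar\w}}-\frac{\wmni}{\nm{\wmni}}\right\|
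\le C\,\frac{\nm{\X\X^\top\y-\alpha\y}}{\alpha\nm{\y}}
\qquad\text{whenever } \alpha>0 \text{ and } \nm{\X\X^\top-\alpha\I}\le\frac{\alpha}{3},
\end{equation}
with a universal constant $C$. The bound does not depend on the loss, yet much of its proof is spent describing how $\bar\w$ does. The aim of this paper is to prove~\eqref{eq:target} without any such description.

\paragraph{Our contributions:}
\textbf{In Section~\ref{sec:binary}} we show (Theorem~\ref{thm:binary}) that gradient descent is asymptotically at least as well aligned with the MNI as the vector $\X^\top\y$ is. This gives~\eqref{eq:target} with $C=\sqrt{3/2}$, under weaker hypotheses than those of~\cite{lai2025}. The proof takes about a page and relies on no earlier result about implicit bias. It rests on two facts: the MNI has the same margin on every example, and a convex loss gives more weight to examples with smaller margin.

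\textbf{In Section~\ref{sec:multi}} we apply the same argument class by class to recover the one-vs-all version of the bound (Theorem~\ref{thm:multi}).

\subsection{Related work}

We discuss earlier results first, and then the sources of our technique.

\paragraph{Implicit bias and interpolation:}
For general losses, the implicit bias has been identified with the limit of the regularization path~\cite{ji2020} and, under further conditions, expressed through the solution of a dual convex program~\cite{ji2021}. For exponentially-tailed losses it has exactly the direction of the MNI when every example is a support vector, which is typical in sufficiently high dimensions~\cite{muthukumar2021,hsu2021}. On nearly orthogonal data, the maximum-margin classifier is also known to weight the examples equally up to a bounded factor~\cite{frei2023}, and in that sense to resemble $\X^\top\y$.

\paragraph{Perceptron arguments:}
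Novikoff~\cite{novikoff1962} analyzed the perceptron by comparing the correlation of its iterates with a fixed separator to the growth of their norm. We follow this scheme, which has been applied before to gradient descent on general losses~\cite{ji2020,bao2025}. We control the norm with Chebyshev's sum inequality~\cite{hardy1952}, in the form that the gradient-weighted mean of the margins is at most their ordinary mean. Bao~\cite{bao2026} uses this same inequality, for the exponential loss, to prove early weak alignment with the maximum-margin direction. Chebyshev's inequality is also a key step in~\cite{lai2025}, where it is applied to the dual optimum. What we add is the observation that applying it along the trajectory, with the MNI as Novikoff's separator, proves the whole theorem.

\paragraph{Comparison to related work:}
The only earlier proof of~\eqref{eq:target} that we know is the original one. It starts from the dual program of~\cite{ji2021}, extracts a convex function from the tail of the loss, and rewrites the dual constraint in terms of that function using convex analysis at infinity~\cite{dudik2022}. It then perturbs the Karush--Kuhn--Tucker equations and transfers the resulting estimate from the dual to the primal. None of these steps is needed here. Table~\ref{tab:comparison} compares the two results.

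\begin{table}[htbp]
\centering
\caption{Hypotheses and conclusions of the two proofs.}\label{tab:comparison}
\medskip
\begin{tabular}{|l|l|l|}
\hline
 & Lai and Muthukumar~\cite{lai2025} & This work\\
\hline
Tail conditions on the loss & required & none\\
Gram matrix & within $\alpha/3$ of $\alpha\I$ & invertible\\
Characterization of $\bar\w$ & taken from~\cite{ji2021} & not used\\
Constant in~\eqref{eq:target} & unspecified & $\sqrt{3/2}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Notation:}
Vectors and matrices are in boldface, $\nm{\cdot}$ is the Euclidean or operator norm, and $[n]:=\{1,\dots,n\}$. For nonzero vectors we write
\[
\cos(\bu,\bv):=\frac{\ip{\bu}{\bv}}{\nm{\bu}\nm{\bv}},
\qquad
\dist(\bu,\bv):=\left\|\frac{\bu}{\nm{\bu}}-\frac{\bv}{\nm{\bv}}\right\|=\sqrt{2-2\cos(\bu,\bv)}.
\]
Results in~\cite{lai2025} are numbered as in its arXiv version.

\section{Approximate equivalence for binary classification}\label{sec:binary}

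\paragraph{Problem setup.}
The data are $\x_1,\dots,\x_n\in\R^d$, normalized as in~\cite{lai2025} so that $\nm{\x_i}\le1$, with labels $\y\in\{-1,1\}^n$. Let $\X$ have rows $\x_i^\top$, and let $\ba_i:=y_i\x_i$ be the \emph{signed examples}. The \emph{margin} of $\w$ on example $i$ is $\ip{\w}{\ba_i}$, and the empirical risk is
\[
\mathcal R(\w):=\frac1n\sumn\ell(-\ip{\w}{\ba_i}).
\]

\begin{assumption}\label{asm:loss}
The loss $\ell:\R\to(0,\infty)$ is convex and differentiable, with $\ell'>0$.
\end{assumption}

\begin{assumption}\label{asm:gram}
The Gram matrix $\G:=\X\X^\top$ has smallest eigenvalue $\lmin>0$.
\end{assumption}

Under Assumption~\ref{asm:loss}, $\ell'$ is continuous and nondecreasing, and $\ell$ is strictly increasing and unbounded above. Hence the generalized sum $\psi(\p):=\ell^{-1}\bigl(\sum_i\ell(p_i)\bigr)$ is well defined and continuous, and $\psi(\p)\ge p_i$ for every $i$.

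\paragraph{The implicit bias formulation.}
Gradient descent starts at an arbitrary $\w_0$ and sets $\w_{t+1}:=\w_t-\eta_t\nabla\mathcal R(\w_t)$ with $\eta_t\ge0$. Following~\cite{ji2021,lai2025}, let $\p_t$ have entries $p_{t,i}:=-\ip{\w_t}{\ba_i}$, and define the normalized step size $\hat\eta_t:=\eta_t\ell'(\psi(\p_t))/n$.

\begin{assumption}\label{asm:step}
The sequence $\hat\eta_t$ is bounded, and $\sum_t\hat\eta_t=\infty$.
\end{assumption}

The hypotheses of~\cite{lai2025} imply ours. They ask that $\ell,\ell',\ell''>0$, that $\G\succ0$, and that $\hat\eta_t\le1/\beta$ be nonincreasing with divergent sum, where $\psi$ is assumed convex and $\beta$-smooth in the maximum norm. They also impose conditions on the tail of $\ell$ and on the growth of $\ell'\circ\ell^{-1}$.

Under those hypotheses the limit $\bar\w:=\lim_t\w_t/\nm{\w_t}$ exists~\cite[Theorem 5]{ji2021}, and it is the vector appearing in~\eqref{eq:target}. Our proof does not use its existence: we bound every limit point of $\w_t/\nm{\w_t}$.

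\paragraph{Minimum-norm interpolation:}
We compare the iterates with the MNI and with the average signed example,
\[
\wmni:=\X^\top\G^{-1}\y,\qquad \wavg:=\frac1n\sumn\ba_i=\frac1n\X^\top\y .
\]
Since $\X\wmni=\y$ and $y_i^2=1$, we have
\begin{equation}\label{eq:unit}
\ip{\wmni}{\ba_i}=1\ \text{ for all } i\in[n],\qquad\text{and hence}\qquad \ip{\wmni}{\wavg}=1.
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:binary}
Under Assumptions~\ref{asm:loss}--\ref{asm:step}, we have $\w_t\ne0$ for all large $t$, and for every $\alpha>0$,
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\,\dist(\w_t,\wmni)\;\le\;\dist(\wavg,\wmni)\;\le\;\frac{\nm{\G\y-\alpha\y}}{\sqrt{\alpha\lmin}\,\nm{\y}}.
\end{equation}
In particular, whenever the implicit bias $\bar\w$ exists, \eqref{eq:target} holds with $C=\sqrt{3/2}$.
\end{theorem}

The last sentence contains~\cite[Theorem 1]{lai2025}. Taking $\alpha$ to be an eigenvalue also shows that $\w_t$ converges in direction to the MNI whenever $\y$ is an eigenvector of $\G$, which is~\cite[Proposition 1, Part 1]{lai2025}.

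The hypothesis in~\eqref{eq:target} forces the condition number of $\G$ to be at most $2$. The first inequality in~\eqref{eq:main} has no such restriction, so it applies to random data at any level of overparameterization. The following example is proved in Appendix~\ref{app:gauss}.

\begin{corollary}\label{cor:gauss}
Let $d\ge n$. Draw the covariates independently from $\mathcal N(0,\I_d)$, independently of $\y$, and rescale them by a common positive factor so that $\nm{\x_i}\le1$. Under Assumptions~\ref{asm:loss} and~\ref{asm:step},
\[
\E\Bigl[\limsup_{t\to\infty}\,\dist(\w_t,\wmni)^2\Bigr]\le\frac{2(n-1)}{d}.
\]
\end{corollary}

\paragraph{Proof sketch for Theorem~\ref{thm:binary}:}
Appendix~\ref{app:binary} contains the complete proof. Each update adds a nonnegative combination of the signed examples; let $S_t$ be the total weight added before time $t$. \textbf{In Step 1,} we check that each update adds bounded weight and that $S_t\to\infty$. \textbf{In Step 2,} Eq.~\eqref{eq:unit} gives $\ip{\w_t}{\wmni}=S_t+O(1)$. \textbf{In Step 3,} the fact that smaller margins receive larger weights gives $\nm{\w_t}\le\nm{\wavg}S_t+O(\sqrt{S_t})$. Dividing these estimates proves the first inequality in~\eqref{eq:main}. \textbf{Step 4} proves the second, which concerns only two explicit vectors.

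\paragraph{Losses and step sizes that are covered:}
Assumption~\ref{asm:loss} allows every differentiable convex loss that decreases strictly to zero as the margin grows, which is the class studied in~\cite{ji2020}. Assumption~\ref{asm:step} allows any positive constant step size for which the risk stays bounded (Appendix~\ref{app:constant}). Lai and Muthukumar asked in their discussion whether their bound extends to this class, and Theorem~\ref{thm:binary} shows that it does. We state the theorem with a limit superior because, for losses in this class, gradient descent on separable data need not converge in direction~\cite{ji2020}.

\section{Approximate equivalence for multiclass classification}\label{sec:multi}

Now let the labels lie in $[K]$, and encode class $k$ by $\bc_k\in\{-1,1\}^n$, with $c_{k,i}=1$ exactly when $y_i=k$. The parameter $\W$ consists of $K$ blocks in $\R^d$, and we run gradient descent on the one-vs-all risk
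\[
\mathcal R(\W):=\frac1n\sum_{k=1}^K\sumn\ell(-c_{k,i}\ip{\w_k}{\x_i}).
\]
Write $\w_{t,k}$ for block $k$ of the iterate $\W_t$, and $\wova{k}:=\X^\top\G^{-1}\bc_k$ for the MNI of class $k$. We again set $\hat\eta_t:=\eta_t\ell'(\psi(\p_t))/n$, where $\p_t$ now lists all $Kn$ numbers $-c_{k,i}\ip{\w_{t,k}}{\x_i}$.

\begin{theorem}\label{thm:multi}
Under Assumptions~\ref{asm:loss}--\ref{asm:step}, for every $k\in[K]$ and $\alpha>0$,
\[
\liminf_{t\to\infty}\frac{\nm{\w_{t,k}}}{\nm{\W_t}}>0
\qquad\text{and}\qquad
\limsup_{t\to\infty}\,\dist(\w_{t,k},\wova{k})\le\frac{\nm{\G\bc_k-\alpha\bc_k}}{\sqrt{\alpha\lmin}\,\nm{\bc_k}}.
\]
\end{theorem}

Thus, if $\W_t/\nm{\W_t}$ converges, each block of its limit is nonzero and satisfies~\eqref{eq:target} with labels $\bc_k$ and $C=\sqrt{3/2}$. This contains~\cite[Theorem 2]{lai2025}. The proof is in Appendix~\ref{app:multi}. Its only additional task is to show that the blocks grow at comparable rates.

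\section{Discussion}

Approximate interpolation follows from the order in which a convex loss weights the examples, regardless of how quickly the weights decay. For the same reason, our argument cannot distinguish one tail from another. It does not recover the converse results of~\cite{lai2025}, or their exact equivalences specific to exponential tails and to cross-entropy. We do not know the best constant in~\eqref{eq:target}. It would also be interesting to find an angle comparison for multiclass losses that couple the classes.

\begin{thebibliography}{99}

\bibitem{bao2026}
H.~Bao. Non-asymptotic implicit bias of logistic regression at early-stage gradient descent dynamics. arXiv:2608.04382, 2026.

\bibitem{bao2025}
H.~Bao, S.~Sakaue, and Y.~Takezawa. Any-stepsize gradient descent for separable data under Fenchel--Young losses. arXiv:2502.04889, 2025.

\bibitem{bartlett2020}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{Proceedings of the National Academy of Sciences}, 117(48):30063--30070, 2020.

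\bibitem{dudik2022}
M.~Dud\'ik et al. Convex analysis at infinity: An introduction to astral space. arXiv:2205.03260, 2022.

\bibitem{dunkl1964}
C.~F. Dunkl and K.~S. Williams. A simple norm inequality. \emph{American Mathematical Monthly}, 71(1):53--54, 1964.

\bibitem{frei2023}
S.~Frei, G.~Vardi, P.~L. Bartlett, and N.~Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. arXiv:2303.01462, 2023.

\bibitem{hardy1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 1952.

\bibitem{hsu2021}
D.~Hsu, V.~Muthukumar, and J.~Xu. On the proliferation of support vectors in high dimensions. In \emph{Artificial Intelligence and Statistics}, pages 91--99, 2021.

\bibitem{ji2020}
Z.~Ji, M.~Dud\'ik, R.~E. Schapire, and M.~Telgarsky. Gradient descent follows the regularization path for general losses. In \emph{Conference on Learning Theory}, pages 2109--2136, 2020.

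\bibitem{ji2021}
Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. In \emph{Algorithmic Learning Theory}, pages 772--804, 2021.

\bibitem{lai2025}
K.-W. Lai and V.~Muthukumar. General loss functions lead to (approximate) interpolation in high dimensions. \emph{Journal of Machine Learning Research}, 26(244):1--72, 2025. arXiv:2303.07475.

\bibitem{muthukumar2021}
V.~Muthukumar, A.~Narang, V.~Subramanian, M.~Belkin, D.~Hsu, and A.~Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{novikoff1962}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, volume~12, pages 615--622, 1962.

\bibitem{soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{Journal of Machine Learning Research}, 19, 2018.

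\end{thebibliography}

\appendix

\section{Proofs of the binary results}

\subsection{Proof of Theorem~\ref{thm:binary} (approximate equivalence to the MNI)}\label{app:binary}

Define the update, its total weight, and the accumulated weight by
\[
\bD_t:=\w_{t+1}-\w_t=\frac{\eta_t}{n}\sumn\ell'(p_{t,i})\,\ba_i,
\qquad
s_t:=\frac{\eta_t}{n}\sumn\ell'(p_{t,i}),
\qquad
S_t:=\sum_{j<t}s_j .
\]
Since $\nm{\ba_i}\le1$, we have $\nm{\bD_t}\le s_t$.

\paragraph{Step 1 (step sizes).}
By the definition of $\hat\eta_t$,
\[
s_t=\hat\eta_t\sumn\frac{\ell'(p_{t,i})}{\ell'(\psi(\p_t))}.
\]
Each ratio is at most $1$, so $s_t\le B:=n\sup_j\hat\eta_j$. If $\sum_ts_t$ were finite, then $\w_t$ would converge, the ratios would have positive limits, and $\sum_t\hat\eta_t$ would be finite. Hence $S_t\to\infty$.

\paragraph{Step 2 (correlation).}
By~\eqref{eq:unit}, $\ip{\bD_t}{\wmni}=s_t$. Therefore
\begin{equation}\label{eq:corr}
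\ip{\w_t}{\wmni}=\ip{\w_0}{\wmni}+S_t,
\end{equation}
which is positive for all large $t$.

\paragraph{Step 3 (norm).}
Because $\ell'$ is nondecreasing,
\begin{equation}\label{eq:mono}
\ell'(-m)\,(m-\rho)\le\ell'(-\rho)\,(m-\rho)\qquad\text{for all } m,\rho\in\R.
\end{equation}
Sum this over the $n$ margins $m=\ip{\w_t}{\ba_i}$, with $\rho=\ip{\w_t}{\wavg}$ equal to their mean. The right-hand sides add up to zero. Multiplying by $\eta_t/n$ and writing $M:=\nm{\wavg}$, we get
\[
\ip{\w_t}{\bD_t}\le s_t\ip{\w_t}{\wavg}\le Ms_t\nm{\w_t}.
\]
Together with $\nm{\bD_t}^2\le Bs_t$, this gives $\nm{\w_{t+1}}^2\le(\nm{\w_t}+Ms_t)^2+Bs_t$. It follows by induction that
\begin{equation}\label{eq:norm}
\nm{\w_t}\le\nm{\w_0}+MS_t+\sqrt{BS_t}.
\end{equation}
Indeed, \eqref{eq:norm} holds at $t=0$, and if it holds at $t$ then, with $R:=\nm{\w_0}+MS_{t+1}$,
\[
\nm{\w_{t+1}}^2\le\bigl(R+\sqrt{BS_t}\bigr)^2+Bs_t\le\bigl(R+\sqrt{BS_{t+1}}\bigr)^2 .
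\]
Divide~\eqref{eq:corr} by~\eqref{eq:norm}. Since $S_t\to\infty$ and $\ip{\wavg}{\wmni}=1$,
\[
\liminf_{t\to\infty}\,\cos(\w_t,\wmni)\ge\frac{1}{M\nm{\wmni}}=\cos(\wavg,\wmni).
\]
This is the first inequality in~\eqref{eq:main}.

\paragraph{Step 4 (the average and the MNI).}
For nonzero $\bu,\bv$, expanding the squares gives the standard identity (cf.~\cite{dunkl1964})
\[
\nm{\bu-\bv}^2=(\nm{\bu}-\nm{\bv})^2+\nm{\bu}\nm{\bv}\dist(\bu,\bv)^2,
\]
so $\nm{\bu-\bv}^2\ge\ip{\bu}{\bv}\dist(\bu,\bv)^2$. Take $\bu=n\wavg$ and $\bv=\alpha\wmni$, and put $\br:=\G\y-\alpha\y$. Then $\ip{\bu}{\bv}=\alpha n=\alpha\nm{\y}^2$ and $\bu-\bv=\X^\top\G^{-1}\br$. Hence
\[
\dist(\wavg,\wmni)^2\le\frac{\br^\top\G^{-1}\br}{\alpha\nm{\y}^2}\le\frac{\nm{\br}^2}{\alpha\lmin\nm{\y}^2},
\]
which is the second inequality in~\eqref{eq:main}. Finally, $\nm{\G-\alpha\I}\le\alpha/3$ implies $\lmin\ge2\alpha/3$, so~\eqref{eq:target} holds with $C=\sqrt{3/2}$. \qed

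\subsection{Proof of Corollary~\ref{cor:gauss} (isotropic Gaussian data)}\label{app:gauss}

Assumption~\ref{asm:gram} holds almost surely, so it suffices to bound $\E\dist(\wavg,\wmni)^2$. The directions of these two vectors are unchanged by the common rescaling, and by replacing $(\X,\y)$ with $(\Q\X,\Q\y)$ for an orthogonal matrix $\Q$. Undo the rescaling, condition on $\y$, and choose $\Q$ with $\Q\y=(\sqrt n,0,\dots,0)^\top$. The rows $\g_1,\dots,\g_n$ of $\Q\X$ are independent standard Gaussian vectors.

Now $\wavg$ is a positive multiple of $\g_1$. The MNI lies in the span of the rows, is orthogonal to $\g_2,\dots,\g_n$, and has positive inner product with $\g_1$. It is therefore a positive multiple of $\bPi\g_1$, where $\bPi$ projects onto $\{\g_2,\dots,\g_n\}^\perp$. This projection has rank $d-n+1$ and is independent of $\g_1$. Thus $\gamma:=\cos(\wavg,\wmni)=\nm{\bPi\g_1}/\nm{\g_1}$ lies in $[0,1]$ and, by rotational invariance, $\E\gamma^2=(d-n+1)/d$. Consequently $\E[2-2\gamma]\le\E[2-2\gamma^2]=2(n-1)/d$. \qed

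\subsection{Constant step sizes}\label{app:constant}

Suppose that $\eta_t=\eta>0$ and that $\mathcal R(\w_t)$ is bounded. Then $\psi(\p_t)=\ell^{-1}(n\mathcal R(\w_t))$ is bounded above, so $\hat\eta_t$ is bounded. If $\sum_t\hat\eta_t$ were finite, then $\w_t$ would converge, because $\nm{\bD_t}\le s_t\le n\hat\eta_t$. But then $\hat\eta_t$ would have a positive limit, a contradiction. So Assumption~\ref{asm:step} holds.

\section{Proof of Theorem~\ref{thm:multi} (approximate equivalence to the one-vs-all MNI)}\label{app:multi}

Block $k$ performs binary gradient descent with labels $\bc_k$ and step sizes $\eta_t$. Define $\bD_{t,k}$, $s_{t,k}$ and $S_{t,k}$ for it as in Appendix~\ref{app:binary}. The argument of Step 1, applied to all blocks together, gives $s_{t,k}\le B$ and $\sum_kS_{t,k}\to\infty$. We claim that
\begin{equation}\label{eq:comparable}
S_{t,h}=O(1+S_{t,k})\qquad\text{for all } h,k\in[K],
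\end{equation}
where implied constants do not depend on $t$.

Granting~\eqref{eq:comparable}, every $S_{t,k}$ tends to infinity, so Steps 2--4 apply to each block and give the distance bound. Moreover, $\nm{\w_{t,k}}\nm{\wova{k}}\ge S_{t,k}-O(1)$ by~\eqref{eq:corr}, while $\nm{\W_t}\le\nm{\W_0}+\sum_hS_{t,h}=O(1+S_{t,k})$. This gives $\liminf_t\nm{\w_{t,k}}/\nm{\W_t}>0$.

To prove~\eqref{eq:comparable}, fix $t$ and put $\rho:=\nm{\w_{0,k}}+S_{t,k}$. For $j<t$, every margin of block $k$ is at most $\nm{\w_{j,k}}\le\rho$, so $\eta_j\ell'(-\rho)\le s_{j,k}$. Let $\bu_j:=\w_{j,h}-\rho\,\wova{h}$. By~\eqref{eq:unit}, the margins $m_i$ of block $h$ at time $j$ satisfy $m_i-\rho=\ip{\bu_j}{c_{h,i}\x_i}\le\nm{\bu_j}$. Hence~\eqref{eq:mono} yields
\[
\ip{\bu_j}{\bD_{j,h}}=\frac{\eta_j}{n}\sumn\ell'(-m_i)(m_i-\rho)\le\eta_j\ell'(-\rho)\nm{\bu_j}\le s_{j,k}\nm{\bu_j}.
\]
Therefore $\nm{\bu_{j+1}}^2\le(\nm{\bu_j}+s_{j,k})^2+Bs_{j,h}$ for $j<t$, and the induction that proved~\eqref{eq:norm} gives
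\[
\nm{\bu_t}\le\nm{\bu_0}+S_{t,k}+\sqrt{BS_{t,h}}.
\]
Since $\nm{\bu_0}=O(1+S_{t,k})$, Eq.~\eqref{eq:corr} for block $h$ now shows that
\[
S_{t,h}=\ip{\bu_t-\bu_0}{\wova{h}}\le O(1+S_{t,k})+\nm{\wova{h}}\sqrt{BS_{t,h}}.
\]
The last term is at most $\tfrac12S_{t,h}+\tfrac12B\nm{\wova{h}}^2$. Rearranging proves~\eqref{eq:comparable}. \qed

\end{document}
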